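# Complexity of the Real and Integer Hulls of Reverse Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many vertices the convex hull of a reverse convex set can have when $m$ arbitrary convex sets are removed in fixed dimension $n$. Over the reals, the maximum is $\Theta(m^{n-1})$. Over the integer points of $[-R,R]^n$, it is $m^{n^2/2+O(n)}$ up to powers of $\log R$, and this is attained with $R$ polynomial in $m$. A Boundary Hyperplane Cover with $m^{c}$ hyperplanes lowers the exponent to $(c+2)n$. Without such a cover, deciding integer feasibility can require $m^{n^2/2-O(n)}$ oracle queries.

## 1 Introduction

Let $C_1,\dots,C_m\subseteq\mathbb R^n$ be convex. This paper concerns the convex hulls of

$$S=\mathbb R^n\setminus(C_1\cup\dots\cup C_m)\qquad\text{and}\qquad X=S\cap[-R,R]^n\cap\mathbb Z^n. \tag{1}$$

A polyhedral domain is included by counting each of its inequalities as a removed halfspace.

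Hildebrand and Göß [1] decide integer feasibility of such sets when there is a *Boundary Hyperplane Cover*, that is, a family of $d$ hyperplanes whose union contains $\partial C_i\cap\partial C_j$ for all $i\ne j$. They split the problem into $O((m^2d)^n)$ pieces and solve the reverse convex pieces by listing the vertices of an integer hull.

We ask how many vertices the hulls of the sets (1) themselves can have. In particular, is an exponent linear in $n$ a feature of reverse convex sets, or is it due to the cover? We show that it is due to the cover.

### 1.1 Literature: Vertices of integer hulls

A polytope with $m$ facets has $O(m^{\lfloor n/2\rfloor})$ vertices [2]. Bounds for its integer hull start from the reflection argument of Shevchenko [3] and Hayes and Larman [4], which was extended to general polyhedra in [5]. Chirkov proved that the tight order is $m^{\lfloor n/2\rfloor}\log^{n-1}\alpha$, where $\alpha$ bounds the coefficients; see the survey [6]. For polyhedra, therefore, integrality costs only logarithmic factors.

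Ari and Hildebrand [7] recently used reflections to solve integer quadratic programs in fixed dimension, with exponent $O(n)$ in the number of inequalities. Herrmann [8] showed that concave integer quadratic minimization is W[1]-hard in the number of variables.

### 1.2 Literature: Reverse convex sets

Hillestad and Jacobsen [9] proved that a polytope minus finitely many open convex sets has a polytope as its convex hull. If the $C_i$ are open and $S$ is finite, Lawrence and Morris [10] showed that $|S|$ is at most of order $m^n$ and that this order occurs. Keller and Perles [11] survey and extend such results on isolated points and components. We have not found the growth of the number of hull vertices determined in either setting of (1).

### 1.3 Contributions

The table lists the maximum number of vertices, omitting constant factors and powers of $\log R$. The first row is known.

| Removed sets | Real hull | Integer hull |
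|---|---|---|
| Halfspaces | $m^{\lfloor n/2\rfloor}$ | $m^{\lfloor n/2\rfloor}$ |
| Arbitrary convex sets | $m^{n-1}$ | between $m^{\binom n2+1}$ and $m^{\binom{n+1}2-1}$ |
| Convex sets with a cover of size $d$ | | at most $(m^2d)^n$ |

The two integer exponents coincide in the plane. For $n\ge3$ they differ by $n-2$, so we determine the leading term $n^2/2$ but not the exact exponent.

The lower bound comes from packing $\binom n2+1$ variables with $k$ values each into $n$ integer variables, using $O(k)$ reverse convex constraints. This packing also gives lower bounds for feasibility.

### 1.4 Outline

Section 2 collects tools. Section 3 bounds the real hull and gives a planar example. Sections 4 and 5 prove the general lower and upper bounds. Section 6 treats Boundary Hyperplane Covers, and Section 7 draws consequences for feasibility.

## 2 Preliminaries

### 2.1 Notation

The dimension $n\ge2$ is fixed, and implicit constants depend only on $n$. We assume $m\geq 2$ and that $R\ge2$ is an integer. We write $[k]=\{1,\dots,k\}$, and $B(z,r)$ is the Euclidean ball. A finite set is in *convex position* if all its points are vertices of its convex hull.

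A *reverse convex constraint* is an inequality $f(x)\ge0$ with $f$ convex. It removes the open convex set $\{f<0\}$.

Our constructions depend on an integer $k\ge2$. A piecewise linear function is *short* if its slopes are bounded by $k^{O(1)}$ and a straight-line program with $O(k)$ steps evaluates it. Each step is a sum, a maximum, or a multiplication by a constant, and all constants are rationals with $O(\log k)$ bits. A constraint is short if its function is.

A *face* of a hyperplane arrangement is a nonempty set obtained by choosing, for each hyperplane, either the hyperplane or one of its open sides, and intersecting.

### 2.2 Tools

We use the following classical results [12, 13, 14].

- **Helly.** If finitely many convex sets in $\mathbb R^\ell$ have no common point, then some subfamily of at most $\ell+1$ of them has none.
- **John.** Every convex body in $\mathbb R^\ell$ has a linear image lying between $B(z,1)$ and $B(z,\ell)$ for some $z$.
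- **Flatness.** There is a constant $\omega_\ell$ such that, if a compact convex set misses a translate of $\mathbb Z^\ell$, then some nonzero integer functional varies by at most $\omega_\ell$ on it.
- **Tietze–Nakajima.** A closed, connected, locally convex subset of $\mathbb R^n$ is convex.
- **Triangulation.** Given $d\geq1$ hyperplanes, a cube or a relatively open simplex can be partitioned into $O(d^n)$ relatively open simplices, each contained in a face of the arrangement.

We also need a relative of the quantitative Helly theorem [15].

**Lemma 1 (Large Bases).** *For $\ell\ge2$ there is $\kappa_\ell>0$ with the following property. If $P=\{u\in\mathbb R^\ell: a_i^\top u\ge-1\ \forall i\}$ is a polytope, then every $c\in\mathbb R^\ell$ lies in the cone of $\ell$ vectors $(a_j)_{j\in J}$ with $|\det(a_j)_{j\in J}|\ge\kappa_\ell/\operatorname{vol}(P)$.*

*Proof.* The statement is linearly invariant, so assume $B(z,1)\subseteq P\subseteq B(z,\ell)$. Put $s_i=1+a_i^\top z$. Then $s_i\ge\|a_i\|$. Since $0\in P$, we have $\|z\|\le\ell$, and hence $1\le(\ell+1)s_i$.

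The vectors $a_i/s_i$ define $P-z$. They lie in $B(0,1)$, and by polarity their convex hull contains $B(0,1/\ell)$. It thus suffices to find $\kappa>0$ such that, for every finite set $G$ with these two properties, the cones of the bases in $G$ with absolute determinant at least $\kappa$ cover $\mathbb R^\ell$.

Suppose $G_\nu$ fails for $\kappa=1/\nu$. Pass to a subsequence with Hausdorff limit $G_\infty$. Choose a polytope with vertices in $G_\infty$ and $0$ in its interior, and triangulate its boundary without new vertices. Each maximal simplex is a basis.

For large $\nu$, move each vertex to a nearby point of $G_\nu$. The determinants stay bounded away from zero. The resulting piecewise linear map from the boundary to $\mathbb R^\ell\setminus\{0\}$ is homotopic to the inclusion, so its image meets every ray from $0$. This contradicts the choice of $G_\nu$. ∎

## 3 Simple and Hard Cases

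### 3.1 Simple case: The real hull

**Theorem 2 (Real Upper Bound).** *If the $C_i$ are open and $S$ is bounded, then $\operatorname{conv}(S)$ has at most $2\sum_{j=0}^{n-1}\binom mj$ extreme points.*

*Proof.* Let $V$ be any finite set of extreme points, let $K=\operatorname{conv}(V)$, and fix $v\in V$. For each $i$ with $v\in\operatorname{cl}(C_i)$, choose $a_i$ such that $a_i^\top(x-v)<0$ on $C_i$.

No $y\in K\setminus\{v\}$ satisfies $a_i^\top(y-v)\le0$ for all these $i$. Otherwise $v-\varepsilon(y-v)\in S$ for small $\varepsilon>0$, and $v$ would not be extreme.

The polytope $K\cap\{x_1=v_1\}$ has $v$ as a vertex, and its vertex figure at $v$ has dimension at most $n-2$. The halfspaces $a_i^\top(x-v)\le0$ have no common point in this vertex figure. By Helly's theorem, the same holds for a set $J$ of at most $n-1$ of the indices. Hence

$$K_J=K\cap\bigcap_{i\in J}\operatorname{cl}(C_i)$$

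meets the hyperplane $x_1=v_1$ exactly in $v$.

As $v$ is extreme, $K_J$ cannot have points strictly on both sides of this hyperplane. So $v$ is the unique minimizer or the unique maximizer of $x_1$ on $K_J$. Each $J$ accounts for at most two points of $V$. ∎

Corollary 5 below shows that the order $m^{n-1}$ is attained.

### 3.2 Hard case: Integer points in the plane

In the plane, Theorem 2 allows only $2m+2$ vertices. The integer hull can have quadratically many.

**Lemma 3 (Planar Construction).** *There are $3k$ short reverse convex constraints on $\mathbb R^2$ whose integer solutions are $k^2$ points of $[0,128k^5]^2$ in convex position.*

*Proof.* Put $M=8k^2$, $T=8Mk$, and $e_j=Mj-j^2$ for $j\in[k]$. Then $0<e_1<\dots<e_k<T/8$. For $i\in[k]$ and $j\in[k-1]$, define

$$\lambda_i(y)=2iy-Ti^2,\qquad \mu_i(y)=\lambda_i(y)+\frac{y-Ti}{M},\qquad h_j(e)=\tfrac14\max\{e_j-e,\ e-e_{j+1}\}.$$

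We require $y\in\bigcup_i[Ti+e_1,\,Ti+e_k]$. This takes $k+1$ reverse convex constraints, one for each complementary interval. We also impose

$$z\ge\mu_i(y)\quad(i\in[k]),\qquad z\le\max_{i\in[k]}\bigl(\mu_i(y)+h_j(y-Ti)\bigr)+\tfrac18\quad(j\in[k-1]).$$

Let $y=Ti+e$ with $e\in[e_1,e_k]$. For $i'\ne i$,

$$\lambda_i(y)-\lambda_{i'}(y)=T(i-i')^2+2e(i-i')\ge\tfrac34T|i-i'|.$$

The remaining terms change by at most $(\frac1M+\frac14)T|i-i'|$ when $i$ is replaced by $i'$. So the index $i$ is the binding one throughout, and the constraints read

$$0\le z-\mu_i(y)\le\min_j h_j(e)+\tfrac18 .$$

If $e$ is an integer different from every $e_j$, the minimum is at most $-\frac14$ and there is no solution. If $e=e_j$, the minimum is $0$. Since $0<j^2/M\le\frac18$, the only integer solution is then $z=\lambda_i(y)+j$. The integer solutions are therefore

$$v_{ij}=(Ti+e_j,\ Ti^2+2ie_j+j),\qquad i,j\in[k].$$

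The slope from $v_{ij}$ to $v_{i,j+1}$ is $2i+1/(M-2j-1)$. It increases with $j$ and lies in $(2i,2i+1)$. The slope from $v_{ik}$ to $v_{i+1,1}$ is

$$2i+1+\frac{e_1+e_k+1-k}{T+e_1-e_k}\in(2i+1,\,2i+2).$$

All successive slopes increase strictly, so the points are in convex position. ∎

## 4 Lower Bounds via Packing

### 4.1 Many facets from few constraints

If each $\phi_r$ is convex with $k$ linear pieces, the region $z\ge\phi_1(y_1)+\dots+\phi_p(y_p)$ has $k^p$ facets. We enforce this inequality with only $O(k)$ reverse convex constraints, by storing the tail sum $\sum_{q>r}\phi_q(y_q)$ in the low-order part of $y_r$.

Integrality tolerates a small error in the stored value. That tolerance leaves a full $p$-dimensional cube of lattice points on every facet, and the construction can be repeated inside these cubes.

**Lemma 4 (Cubes on Facets).** *Let $1\le p<n$ and $N\ge0$ be integers, and put $M=2^pN+8$ and $\tau=16pMk^2$. There is a system of $O(k)$ reverse convex constraints on $\mathbb R^{p+1}$, with integer solution set $Y\subseteq[0,\tau^{p+1}]^{p+1}$, and there are piecewise linear maps $\pi=(t,g):\mathbb R^{p+1}\to\mathbb R^p\times\mathbb R^p$ and $\Gamma:\mathbb R^{p+1}\to\mathbb R$, such that:*

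1. *$\pi$ maps $Y$ bijectively onto $\{0,\dots,N\}^p\times[k]^p$. If $N=0$, every real solution lies in $Y$.*
2. *The points of $Y$ with a given value of $g$ are exactly its points on one supporting hyperplane. They are the image of $\{0,\dots,N\}^p$ under an injective affine map inverse to $t$.*
3. *$\Gamma$ vanishes on $Y$, and $\Gamma\pm\pi_j$ is convex for every coordinate $\pi_j$ of $\pi$.*

*If $N\le k^{O(1)}$, then the constraints, $\Gamma$ and the $\pi_j$ are short.*

*Proof.* **The functions.** Write $x=(y_1,\dots,y_p,z)$, $T_r=\tau^{p+1-r}$ and $\delta_r=T_r/M$. For $r\in[p]$ and $j\in[k]$, define

$$\begin{aligned}
\lambda_{rj}(s)&=2js-T_rj^2, &\phi_r(s)&=\max_{j\in[k]}\lambda_{rj}(s),\\
\psi_r(s)&=\phi_r(s-\delta_r)+2s/M, &\sigma_r(s)&=\tfrac12\bigl(\psi_r(s)-\phi_r(s)\bigr),\\
\chi_r(s)&=\phi_r(s-\delta_r)+\phi_r(s)+\phi_r(s+\delta_r).
\end{aligned}$$

The index $j$ is the unique maximizer in $\phi_r(s)$ when $|s-T_rj|<T_r/2$. Since $\delta_r\le T_r/8$, on the window $W_{rj}=\{s:|s-T_rj|\le T_r/4\}$ we have

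$$\phi_r=\lambda_{rj}\in[0,2k^2T_r],\qquad \sigma_r(s)=\frac{s-T_rj}{M},\qquad \chi_r=3\phi_r. \tag{2}$$

From now on, a function with subscript $r$ from this list is evaluated at $y_r$. Put

$$t_r=M\Bigl(\sigma_r-\sum_{q>r}\phi_q\Bigr),\qquad g_r=\frac{y_r-M\sigma_r}{T_r},\qquad \Gamma=M\Bigl(\sum_{r}\chi_r-3z\Bigr).$$

The functions $\chi_r\pm\phi_r$ and $\chi_r\pm\sigma_r$ are convex. Hence so are $\Gamma\pm t_r$ and $\Gamma\pm g_r$. Finally, set

$$D_0=0,\qquad D_r=z-\sum_{q\le r}\phi_q-\sigma_r\quad(0<r<p),\qquad D_p=z-\sum_{q\le p}\phi_q .$$

**The constraints.** For all $r\in[p]$ we require:

- (a) $y_r\in\bigcup_jW_{rj}$;
- (b) $D_r\ge2D_{r-1}-N/M$;
- (c) $-D_p\ge0$;
- (d) $\Gamma+t_r\ge0$ and $\Gamma+N-t_r\ge0$.

Condition (a) takes $k+1$ reverse convex constraints, and (c) and (d) are reverse convex as written. For (b), we have $D_1=z-(\phi_1+\sigma_1)$ and, for $r\ge2$,

$$D_r-2D_{r-1}=\Bigl(\sum_{q\le r-2}\phi_q+\psi_{r-1}-z\Bigr)-(\phi_r+\sigma_r).$$

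In both formulas $\sigma_r$ is omitted when $r=p$. In each case the first term is convex. The subtracted term is $\frac12(\phi_r+\psi_r)$ or $\phi_p$, which is a maximum of at most $2k$ affine functions. Imposing (b) for each of these affine functions separately gives at most $2k$ reverse convex constraints.

**Every solution has the required form.** By (b) and induction, $D_p\ge-(2^p-1)N/M>-1$. If $x$ is integral then so is $D_p$, and (c) forces $D_p=0$. If $N=0$, the same conclusion holds for real $x$.

By (a) and (2), $g_r$ is the index of the window containing $y_r$, and $\Gamma=0$. So (d) gives $0\le t_r\le N$. The definitions of $t_r$ and $D_p$ now say

$$y_r=T_rg_r+t_r+M\sum_{q>r}\lambda_{q,g_q}(y_q),\qquad z=\sum_r\lambda_{r,g_r}(y_r). \tag{3}$$

Read from $r=p$ downwards, (3) determines $x$ from $(t,g)$. It also shows that $x$ is integral exactly when $t$ is.

**Every $(t,g)$ occurs.** Given $(t,g)\in\{0,\dots,N\}^p\times[k]^p$, define $x$ by (3). By (2) and downward induction on $r$,

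$$0\le y_r-T_rg_r\le N+2(p-1)Mk^2T_{r+1}\le T_r/4,$$

where $T_{p+1}=1$. So (a) holds, $\pi(x)=(t,g)$, and $D_p=\Gamma=0$. This gives (c) and (d). For $0<r<p$ we get $D_r=-t_r/M$. Thus every $D_r$ lies in $[-N/M,0]$, which gives (b). The bound on the coordinates follows from (2). This proves 1 and 3.

**Supporting hyperplanes.** Fix $g\in[k]^p$. On $Y$ we have $z=\sum_r\phi_r\ge\sum_r\lambda_{r,g_r}(y_r)$, with equality exactly when $y_r\in W_{r,g_r}$ for all $r$. For fixed $g$, the map $t\mapsto x$ in (3) is affine and injective. This proves 2. Shortness is immediate from the formulas. ∎

**Corollary 5 (Real Hull).** *The maximum number of vertices in Theorem 2 is $\Theta(m^{n-1})$.*

*Proof.* Take $p=n-1$ and $N=0$ in Lemma 4. The complement of $O(k)$ open convex sets is then a set of $k^{n-1}$ points in convex position. ∎

### 4.2 Iterating the construction

**Proposition 6 (Packing).** *Let $s=\binom n2-1$ and $N\le k^{O(1)}$. Consider $m_0$ short reverse convex constraints on variables $(t,\gamma)\in\{0,\dots,N\}^2\times[k]^s$. There are $m_0+O(k)$ short reverse convex constraints on $\mathbb R^n$ whose integer solutions lie in $[0,k^{O(1)}]^n$ and are in bijection with the original solutions.*

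*If, for each $\gamma$, the original solutions $t$ are in convex position, then the new solutions are in convex position.*

*Proof.* We describe one step. Suppose the current variables are

$$(t,g,\xi)\in\{0,\dots,N\}^p\times[k]^p\times[k]^{s'} .$$

Replace $(t,g)$ by $x\in\mathbb Z^{p+1}$ and add the constraints of Lemma 4.

Each current constraint $f(t,g,\xi)\ge0$ has $f$ equal to a maximum of affine functions whose coefficient vectors have $\ell_1$-norm at most some integer $\beta\le k^{O(1)}$. Replace it by

$$f(\pi(x),\xi)+\beta\,\Gamma(x)\ge0 .$$

By Lemma 4(3), $\Gamma$ is convex, and each of these affine functions becomes convex after the substitution and the addition of $\beta\Gamma$. So the new constraint is reverse convex, and it is short. Since $\Gamma=0$ on $Y$, the solutions correspond bijectively.

Suppose that for each $(g,\xi)$ the solutions $t$ are in convex position. Fix $\xi$. By Lemma 4(2), the solutions $x$ with a given $g$ are the solutions on one supporting hyperplane, and they are an injective affine image of a set in convex position. Hence all solutions $x$ for this $\xi$ are in convex position.

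Apply this step for $p=2,\dots,n-1$, each time taking the new $x$ as the next $t$ and $\tau^{p+1}$ as the next $N$. The steps absorb $2+\dots+(n-1)=s$ variables of $\gamma$. There are only $n-2$ steps, so $N$ remains polynomial in $k$. ∎

**Theorem 7 (Integer Lower Bound).** *There are $O(k)$ short reverse convex constraints on $\mathbb R^n$ whose integer solutions are exactly $k^{\binom n2+1}$ points of $[0,k^{O(1)}]^n$ in convex position. Hence $\operatorname{conv}(X)$ can have $\Omega\bigl(m^{\binom n2+1}\bigr)$ vertices with $R=m^{O(1)}$.*

*Proof.* Apply Proposition 6 with the constraints of Lemma 3 on $t$ and no constraints on $\gamma$. ∎

## 5 Upper Bound for the Integer Hull

We show that a large fraction of the vertices lies in one hyperplane, and then induct on the dimension. The reflection argument of [3, 4] groups points by the approximate values of all constraint functions, and there may be exponentially many groups in $m$. The next lemma avoids this loss. The measure in its proof is analogous to those used for cap coverings of polytopes by Bárány and Larman [16].

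**Lemma 8 (A Dominating Point).** *Let $2\le\ell\le n$ and $U\ge2$. Let $f_1,\dots,f_{m'}:\mathbb R^\ell\to\mathbb R$ be convex, piecewise linear and $U$-Lipschitz. Suppose that $\{x:f_i(x)\ge0\ \forall i\}$ has diameter at most $U$ and that all $f_i\le U$ on it. Let $V$ be a finite nonempty set on which all $f_i\ge1$.*

*Then there is a point $x$, with all $f_i(x)>0$, such that*

$$\bigl|\{v\in V: f_i(v)\le4f_i(x)\ \forall i\}\bigr|=\Omega\bigl(|V|\,(m'\log^2U)^{-\ell}\bigr).$$

*Proof.* Let $\mathcal R$ be the set of points at which every $f_i$ is locally affine and at least $\frac14$. For $x\in\mathcal R$, put

$$a_i(x)=\frac{\nabla f_i(x)}{f_i(x)},\qquad P(x)=\{u:a_i(x)^\top u\ge-1\ \forall i\},\qquad \rho(x)=\operatorname{vol}P(x).$$

Convexity gives

$$f_i(x+u)\ge f_i(x)\bigl(1+a_i(x)^\top u\bigr). \tag{4}$$

Hence $B(0,\frac1{4U})\subseteq P(x)\subseteq B(0,U)$, and any two values of $\rho$ differ by a factor of at most $(4U^2)^\ell$. Let $\mu$ be the measure on $\mathcal R$ with density $1/\rho$.

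**The total mass is small.** The $f_i$ have finitely many gradients. Fix a vector $c$ outside every proper subspace spanned by some of them. For $J\subseteq[m']$ with $|J|=\ell$, let $\mathcal R_J$ consist of those $x\in\mathcal R$ for which $(a_j(x))_{j\in J}$ is a basis expressing $c$ with positive coefficients.

The map $F_J=(\log f_j)_{j\in J}$ is injective on $\mathcal R_J$. Indeed, suppose $x\ne y$ in $\mathcal R_J$ have the same image. By (4), $a_j(x)^\top(y-x)\le0$ for all $j\in J$, and these numbers are not all zero. So $c^\top(y-x)<0$. Exchanging $x$ and $y$ gives a contradiction.

The Jacobian of $F_J$ is $\det(a_j(x))_{j\in J}$, and its image lies in $[\log\frac14,\log U]^\ell$. By Lemma 1 and a change of variables,

$$\mu(\mathcal R)\le\frac1{\kappa_\ell}\sum_J\int_{\mathcal R_J}\bigl|\det(a_j(x))_{j\in J}\bigr|\,dx\le\frac1{\kappa_\ell}\binom{m'}{\ell}\log^\ell(4U). \tag{5}$$

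**Each $v$ is dominated on a set of large mass.** Put $s=\lceil\ell\log_2(4U^2)\rceil$ and $\varepsilon=1/(2s+2)$. Given $v\in V$, start at a nearby point $x\in\mathcal R$ with $f_i(x)\ge f_i(v)/2$ for all $i$. As long as $x+\varepsilon P(x)$ contains a point of $\mathcal R$ where $\rho$ exceeds $2\rho(x)$, move to that point.

This stops after at most $s$ moves, at some $x^*$. Let $E=x^*+\varepsilon P(x^*)$. By (4), every $y\in E$ satisfies

$$f_i(y)\ge\tfrac12(1-\varepsilon)^{s+1}f_i(v)\ge\tfrac14f_i(v)\qquad\text{for all } i.$$

In particular, almost all of $E$ lies in $\mathcal R$. There $\rho\le2\rho(x^*)$, so $\mu(E\cap\mathcal R)\ge\varepsilon^\ell/2$.

Thus a point drawn from $\mu/\mu(\mathcal R)$ dominates any given $v$ with probability at least $\varepsilon^\ell/(2\mu(\mathcal R))$. Taking expectations and using (5) finishes the proof. ∎

**Theorem 9 (Integer Upper Bound).** *For arbitrary convex sets $C_1,\dots,C_m$, the number of vertices of $\operatorname{conv}(X)$ is*

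$$O\Bigl((m\log^2R)^{\binom{n+1}2-1}\Bigr).$$

*Proof.* Let $V$ be the vertex set. The set $C_0=\operatorname{conv}(X)\setminus V$ is convex, and removing it from $X$ leaves exactly $V$.

**Constraint functions.** For $i=0,\dots,m$, consider the lattice polytope $\operatorname{conv}(C_i\cap[-R,R]^n\cap\mathbb Z^n)$, and discard it if it is empty. By Cramer's rule, it has a description $A^ix\le b^i$ with integer entries bounded by $R^{O(1)}$. Let $f_i(x)$ be the largest entry of $A^ix-b^i$.

Add the $2n$ functions $R+1\pm x_j$ to this list. Then $V$ is the set of integer points where all the functions are positive, and they are at least $1$ on $V$. Their restrictions to any affine subspace satisfy the hypotheses of Lemma 8 with $m'=O(m)$ and $U=R^{O(1)}$.

**Reducing the dimension.** Let $L$ be an affine subspace of dimension $\ell\ge2$ that is spanned by integer points and meets $V$. Apply Lemma 8 in $L$ to $V\cap L$. This gives a point $x\in L$ and a set $W\subseteq V\cap L$ of dominated vertices.

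Let $Q=\operatorname{conv}(W)$. By convexity, $f_i\le4f_i(x)$ on $Q$. For $y\in Q$ and $y'=x-\frac14(y-x)$, we have $x=\frac45y'+\frac15y$, and therefore

$$f_i(y')\ge\tfrac54f_i(x)-\tfrac14f_i(y)\ge\tfrac14f_i(x)>0 .$$

So every integer point of the reflected set $Q'=x-\frac14(Q-x)$ belongs to $V$.

Identify $L\cap\mathbb Z^n$ with $\mathbb Z^\ell$. No two integer points of $Q'$ are congruent modulo $2$, since their midpoint would also be a vertex. Hence $Q'$ has at most $2^\ell$ integer points, and it misses a coset of $3\mathbb Z^\ell$.

By the flatness theorem, some nonzero integer functional varies by at most $3\omega_\ell$ on $Q'$, and so by at most $12\omega_\ell$ on $Q$. Thus $W$ lies in $O(1)$ lattice hyperplanes of $L$. One of them, $L'$, satisfies

$$|V\cap L|\le O\bigl((m\log^2R)^\ell\bigr)\cdot|V\cap L'| .$$

Apply this for $\ell=n,\dots,2$. A line contains at most two vertices, and $2+\dots+n=\binom{n+1}2-1$. ∎

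## 6 The Integer Hull Given a Boundary Hyperplane Cover

In this section, as in [1], the $C_i$ are closed and full-dimensional, and their interiors are removed.

We adapt the decomposition of [1], using relatively open faces in place of closed cells. The distinction matters. The sets $\{x_1\le x_2\}$ and $\{-x_1\le x_2\}$ have the cover $\{x_2=0\}$, but their interiors cover the closed upper halfplane except for the origin, which is not a convex set.

**Lemma 10 (Unions on a Face).** *Let $Y$ be a face of the arrangement of a Boundary Hyperplane Cover, and put $A_i=Y\cap\operatorname{int}(C_i)$. If the sets $A_i$, $i\in I$, are nonempty and have a connected intersection graph, then their union is convex.*

*Proof.* Choose a full-dimensional face $Z$ with $Y\subseteq\operatorname{cl}(Z)$. The sets $Z\cap C_i$, $i\in I$, are also nonempty and have a connected intersection graph. Their union $W$ is locally convex, because no point of $Z$ lies on two boundaries.

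Given two points of $W$, take a polytope $Z'\subseteq Z$ containing both of them and a point of every nonempty $Z\cap C_i\cap C_j$ with $i,j\in I$. Then $W\cap Z'$ is closed, connected and locally convex, hence convex. So $W$ is convex. It follows that

$$G=Y\cap\operatorname{cl}(W)=Y\cap\bigcup_{i\in I}C_i$$

is convex.

We now induct on $|I|$, the case $|I|=1$ being clear. Choose $j\in I$ such that $I\setminus\{j\}$ is connected. Then $A=\bigcup_{i\in I\setminus\{j\}}A_i$ is convex and contains a point $y\in A_j$.

Both $A$ and $A_j$ are open in $Y$, and $G$ is the union of their closures in $Y$. Every $x\in\operatorname{relint}(G)\setminus\{y\}$ lies strictly between $y$ and some point of $G$. Hence $x\in A$ or $x\in A_j$. Therefore $A\cup A_j=\operatorname{relint}(G)$, which is convex. ∎

**Theorem 11 (Upper Bound Given a Cover).** *If $C_1,\dots,C_m$ have a Boundary Hyperplane Cover with $d\ge1$ hyperplanes, then the convex hull of $([-R,R]^n\cap\mathbb Z^n)\setminus\bigcup_i\operatorname{int}(C_i)$ has $O\bigl((m^2d)^n\log^{n(n+1)}R\bigr)$ vertices.*

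*Proof.* Partition the box into $O(d^n)$ relatively open simplices, each contained in a face $Y$ of the arrangement. By Lemma 10, the removed part of $Y$ is a disjoint union of at most $m$ convex sets that are open in $Y$.

Separate these sets pairwise by at most $\binom m2$ hyperplanes of $\operatorname{aff}(Y)$, and triangulate again. This gives $O((m^2d)^n)$ relatively open simplices $\Delta$ in total, each meeting at most one of those convex sets.

Each $\Delta$ is an intersection of at most $2n$ open or closed halfspaces. Its feasible points therefore arise by removing at most $2n+1$ convex sets from the box. By Theorem 9, their hull has $O(\log^{n(n+1)}R)$ vertices. Every vertex of the full hull is one of these. ∎

## 7 Complexity of Reverse Convex Integer Feasibility

The sets of Theorem 7 have only $O(k)$ constraints, but no reformulation of them in the same variables has both few sets and a small cover.

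**Corollary 12 (Size of Covers).** *Suppose the solution set of Theorem 7 is described, within a box of size $k^{O(1)}$, by removing the interiors of $m$ closed, full-dimensional convex sets that have a cover with $d\geq1$ hyperplanes. Then $m^2d\ge k^{(n-1)/2}$ for all large $k$.*

*Proof.* By Theorem 11, $k^{\binom n2+1}=O\bigl((m^2d)^n\log^{n(n+1)}k\bigr)$. Take $n$-th roots. ∎

In the oracle model of [1], a query at an integer point either confirms that it lies in $\operatorname{int}(C_i)$ or returns a hyperplane separating it from $\operatorname{int}(C_i)$.

**Corollary 13 (Oracle Lower Bound).** *In this model, deciding whether $([-R,R]^n\cap\mathbb Z^n)\setminus\bigcup_{i=1}^m\operatorname{int}(C_i)$ is empty requires $\Omega\bigl(m^{\binom n2+1}\bigr)$ queries, even for $R=m^{O(1)}$. This also holds in expectation for randomized algorithms with error probability at most $1/3$.*

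*Proof.* Take the constraints $f_i\ge0$ of Theorem 7, with solution set $V$, and discard any $f_i$ that is nowhere negative. Put $C_i=\{f_i\le0\}$, so that $\operatorname{int}(C_i)=\{f_i<0\}$.

Describe $\operatorname{conv}(V)$ by integer inequalities $Ax\le b$, and add the set $C_0=\{x:Ax\le b+\frac12\mathbf 1\}$. The resulting instance is infeasible.

For $v\in V$, choose an integer vector $c_v$ that is uniquely maximized over $V$ at $v$. Replacing $C_0$ by $C_0\cap\{c_v^\top x\le c_v^\top v\}$ makes $v$ feasible. The oracle for this smaller set can answer exactly as the oracle for $C_0$ at every integer point other than $v$.

On the infeasible instance, a correct algorithm must therefore query each $v\in V$ with probability at least $1/3$. ∎

The packing also applies to explicit input.

**Corollary 14 (Cliques).** *Let $q=\binom n2+1$. Deciding whether a graph on $k$ vertices has a clique of size $q$ reduces to integer feasibility of a bounded reverse convex system in $n$ variables, given by straight-line programs of total size $O(k^3\log k)$.*

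*Proof.* Use variables $u_1,\dots,u_q\in[k]$. For all $a<b$ and all $i,j\in[k]$ that are equal or nonadjacent, impose $|u_a-i|+|u_b-j|-1\ge0$. The solutions are the ordered cliques of size $q$.

Apply Proposition 6 with $t=(u_1,u_2)$, $N=k$, and the additional constraints $u_1,u_2\ge1$. This yields $O(k^2)$ short constraints. ∎

Consequently, a feasibility algorithm whose running time has exponent $o(n^2)$ in the input size would detect cliques of size $q$ in time $k^{o(q)}$.

## 8 Conclusions and future work

For polyhedra, the real and integer hulls have the same exponent in $m$. For reverse convex sets, the real exponent is $n-1$ and the integer exponent is $n^2/2+O(n)$. A small Boundary Hyperplane Cover rules out this quadratic growth.

The exact integer exponent remains open for $n\ge3$. In dimension three it lies between $4$ and $5$. Our upper bound spends $\ell$ constraints to locate a hyperplane in dimension $\ell$, while our construction gains only $\ell-1$ factors of $m$ there when $\ell\ge3$. We have also made no attempt to optimize the powers of $\log R$.

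Finally, our extremal sets are polyhedra with many facets. It would be interesting to know whether ellipsoids, which need not have a cover, already force a quadratic exponent.
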